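\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}
\setenumerate{label={\rm(\roman*)},leftmargin=9mm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\xc}{\mathsf{xc}}
\DeclareMathOperator{\sxc}{\mathsf{sxc}}
\DeclareMathOperator{\COR}{\mathsf{COR}}
\DeclareMathOperator{\tw}{\mathsf{tw}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}

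\begin{document}

\title[Correlation Polytopes of Graphs of Linear Treewidth]{Semidefinite Relaxations of the Correlation Polytope on Graphs of Linear Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that if an $n$-vertex graph has at most $\Delta n$ edges and treewidth at least $n/2$, then every linear or semidefinite formulation of its correlation polytope has size $2^{\Omega(n/(\log\Delta)^{C})}$, where $C$ is an absolute constant. This holds even if an additive error of $1$ is allowed. Our main result is that a polylogarithmic loss in $\Delta$ is necessary for semidefinite relaxations with very small error: for each large $\Delta$, infinitely many such graphs have one of size $2^{n/(\log \Delta)^{1/2-o(1)}}$ and error $2^{-n^{c}}$, where $c=c(\Delta)>0$.
\end{abstract}

\maketitle

\section{Introduction}

Graphs are finite and simple, and logarithms are natural. The \emph{correlation polytope} $\COR(G)$ of a graph $G=(V,E)$ is the convex hull of the vectors $((x_v)_{v\in V},(x_ux_v)_{uv\in E})$ with $x\in\{\pm1\}^V$. It is affinely isomorphic to the usual $0/1$ version. An \emph{objective} on $G$ is a function
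\[
f(x)=\sum_{v\in V}h_vx_v+\sum_{uv\in E}J_{uv}x_ux_v\qquad\text{with all } h_v,J_{uv}\in[-1,1].
\]
We also regard $f$ as a linear function on $\R^{V\cup E}$, and write $\min f$ for its minimum over $\COR(G)$. Weighted \textsf{Max-Cut} and \textsf{MAP} inference in binary pairwise models are problems of this form.

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of facets of a polytope that projects onto $P$. A \emph{semidefinite relaxation} of $\COR(G)$ of \emph{size} $r$ is a set $K\supseteq\COR(G)$ that is an affine image of an affine slice of the cone of $r\times r$ positive semidefinite matrices. It has \emph{error} $\zeta$ if every objective $f$ is at least $\min f-\zeta$ on $K$. Let $\sxc_\zeta(G)$ be the least size of such a relaxation. Thus $\sxc_0(G)$ is the semidefinite extension complexity, and $\sxc_\zeta(G)\le\sxc_0(G)\le\xc(\COR(G))$.

Aboulker, Fiorini, Huynh, Macchia and Seif~\cite{AFHMS} showed that $\xc(\COR(G))=2^{O(\tw(G)+\log n)}$ for all $n$-vertex graphs, where $\tw$ denotes treewidth. They conjectured a matching lower bound and, building on~\cite{FMPTW}, proved it for proper minor-closed classes. For general graphs, their argument and the grid-minor theorem of Chuzhoy and Tan~\cite{CT} give the exponent $\tw(G)^{1/9-o(1)}$.

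Sparse graphs of linear treewidth are a natural test for the conjecture, since their grid minors have side $O(\sqrt n)$. Pelleriti and Pokutta~\cite{PP}, improving on~\cite{GJW,LRS,KL}, recently constructed bounded-degree graphs whose stable set polytopes need linear and semidefinite formulations of size $2^{\Omega(n)}$. Such a bound passes to other bounded-degree expanders through minors~\cite{CN}, but the exponent then drops by a factor of $\log n$. We first show that the loss need only depend on the average degree, and only polylogarithmically.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for $\Delta\ge3$ and $0<\gamma\le1$, every $n$-vertex graph $G$ with at most $\Delta n$ edges and $\tw(G)\ge\gamma n$ satisfies
\[
\xc(\COR(G))\ \ge\ \sxc_1(G)\ \ge\ c\cdot 2^{c(\gamma/\log\Delta)^C n}.
\]
\end{theorem}

In particular, the conjectured bound holds for every family of bounded-degree expanders, whatever their girth. Our main result is that the factor $\log \Delta$ cannot be removed from the bound on $\sxc_1(G)$, even if the error is made superpolynomially small.

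\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every sufficiently large $\Delta$ there is $c>0$ such that, for infinitely many $n$, some $n$-vertex graph $G$ with at most $\Delta n$ edges and $\tw(G)\ge n/2$ satisfies
\[
\sxc_\zeta(G)\ \le\ 2^{Cn(\log\log\Delta)^3/\sqrt{\log\Delta}}\qquad\text{for }\zeta=2^{-n^{c}}.
\]
\end{theorem}

The relaxation is a level of the sum-of-squares hierarchy. After rounding, it gives the exact optimal value of every instance on $G$ whose weights are integers with at most $n^c-2$ bits. The two theorems determine the dependence on the degree up to the power of the logarithm.

\begin{corollary}
Let $2^{-n^{o(1)}}\le\zeta(n)\le1$. Over the $n$-vertex graphs $G$ with at most $\Delta n$ edges and $\tw(G)\ge n/2$ we have, as $\Delta\to\infty$,
\[
(\log\Delta)^{-O(1)}\ \le\ \liminf_{n\to\infty}\ \min_G\ \frac{\log\sxc_{\zeta(n)}(G)}{\tw(G)}\ \le\ (\log\Delta)^{-1/2+o(1)}.
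\]
\end{corollary}

We do not settle the conjecture of~\cite{AFHMS} itself, which is about exact linear formulations. Theorem~\ref{thm:upper} shows that no proof of it can extend to semidefinite relaxations with error $2^{-n^{o(1)}}$.

The graphs in Theorem~\ref{thm:upper} are random subgraphs of high-dimensional geometric graphs, which are known to separate vertex expansion from edge expansion~\cite{FHL,KLT}. In such a graph, a small set of vertices separates almost all of any given edge weighting. This is enough to handle sparse objectives. We reduce to that case with Proposition~\ref{prop:cover}, which covers the near-optimal solutions of \emph{every} objective on a random graph by few subcubes on which the objective is sparse. It is a counterpart for weighted optimization of the graph container method~\cite{KW} and the sparsification lemma~\cite{IPZ}. Its proof uses the restoration of density from~\cite{GLMWZ} and the conditioning argument of~\cite{BRS,RT}. To identify the right subcube within the hierarchy, we imitate Grover search~\cite{BCWZ}; see~\cite{KLW} for the link between quantum queries and sums of squares.

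\section{The lower bound}

In this section we prove Theorem~\ref{thm:lower}. We use two facts about the positive semidefinite (psd) rank. First, suppose that $K$ is a relaxation of size $r$ and that $f\ge c_f$ on $K$ for each $f$ in a family of objectives. Then the matrix $(f(x)-c_f)_{f,x}$ has psd rank at most $r+1$; see~\cite{GPT} and~\cite[Theorem 2.4]{PP}. The second is a special case of~\cite[Main Theorem 1]{PP}.

\begin{theorem}[Pelleriti and Pokutta]\label{thm:PP}
There is an absolute constant $c>0$ as follows. Let $\phi\colon X\to\{\pm1\}^M$ and $\psi\colon Y\to\{\pm1\}^M$ be $2d$-wise uniform on uniformly random arguments, where $d\ge1$. For $y\in Y$, let $F_y$ be an affine function on $\R^M$ with $F_y(\phi(x))\in[0,1]$ for all $x$. If $\E_yF_y(\frac34\psi(y))\le-\frac1{32}$, then the matrix $(F_y(\phi(x)))_{x,y}$ has psd rank at least $c\,2^{cd}$.
\end{theorem}

A graph has \emph{expansion} $\alpha$ if at least $\alpha|S|$ edges leave every set $S$ of at most half its vertices.

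\begin{lemma}\label{lem:expander}
The graph $G$ of Theorem~\ref{thm:lower} has a subgraph with $\Omega(\gamma n)$ vertices, maximum degree at most $D$ and expansion $1/D$, where $2\le D=O(\gamma^{-3}\log\Delta)$.
\end{lemma}

\begin{proof}
Delete the vertices of degree more than $4\Delta/\gamma$. The treewidth is still at least $\gamma n/2$. Suppose that every remaining subgraph with more than $\gamma n/4$ vertices has a set $S$ of at most half its vertices with fewer than $\gamma|S|/8$ neighbours outside $S$. Removing these neighbours and using induction, every subgraph with $h$ vertices has treewidth at most $\gamma n/4+\gamma h/8$, a contradiction. So some subgraph with $h>\gamma n/4$ vertices has vertex expansion at least $\gamma/8$.

A graph with vertex expansion $\psi\le 1$ and maximum degree $\Delta'$ has a symmetric stochastic matrix, supported on its edges and the diagonal, with spectral gap $\Omega(\psi^2/\log\Delta')$~\cite{KLT,JPV}. Here the gap is $\lambda=\Omega(\gamma^3/\log\Delta)$. By~\cite{BSS}, the Laplacian $L$ of this weighting satisfies $L\preceq L'\preceq 2L$ for the Laplacian $L'$ of a reweighted subgraph with at most $36h$ edges. Its weighted degrees are at most $2$. Delete its edges of weight less than $\lambda/576$. The maximum degree is now $O(1/\lambda)$. Every set $S$ with $h/4\le|S|\le3h/4$ is left by weight at least $3\lambda h/16-\lambda h/16$, and hence by at least $\lambda h/16$ edges.

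Finally, repeatedly remove a set that violates expansion $\lambda/20$ in the current graph. At most $\lambda h/20$ edges leave the union of the removed sets. If its size reached $h/4$, it would at that moment be at most $3h/4$, which is impossible. So at least $3h/4$ vertices remain.
\end{proof}

The next observation is standard.

\begin{observation}\label{obs:prune}
Let $H$ have $h$ vertices, maximum degree at most $D$ and expansion $\alpha\le1$. If $|W|\le\alpha h/(100D)$, then $H-W$ has an induced subgraph with expansion $\alpha/4$ that misses at most $13D|W|/\alpha$ vertices of $H$.
\end{observation}

\begin{proof}
Repeatedly remove from $H-W$ a set that violates expansion $\alpha/4$, and let $R$ be the union of the removed sets. At most $\alpha|R|/4+D|W|$ edges leave $R$ in $H$. If $|R|\le3h/4$, then at least $\alpha|R|/3$ do, so $|R|\le12D|W|/\alpha\le h/8$. Each step adds at most $h/2$ vertices, so this bound persists.
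\end{proof}

We now find a system of parity constraints as a minor. Its branch sets are built from random walks, as in~\cite{KN}.

\begin{lemma}\label{lem:minor}
There are absolute constants $a,C_0>0$ as follows. Let $H$ have $h\ge D^{C_0}$ vertices, maximum degree at most $D$ and expansion $1/D$, where $D\ge2$. Then for some $N\ge h/D^{C_0}$ and $4\le q\le D^{C_0}$ there is a family of $M\ge10^4N$ triples from $[3N]$ such that
\begin{enumerate}
\item each element lies in at most $q$ triples,
\item no nonempty subfamily of at most $aN$ triples covers each element an even number of times,
\item the bipartite incidence graph of the family is a minor of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=2\cdot10^4$, $q=104D^2L(3t+1)$ and $p=2D^2q$, where $t=O(D^4\log D)$ is chosen below. A \emph{piece} is a connected set of between $p$ and $2Dp$ vertices. By cutting up a spanning tree, any connected set of at least $p$ vertices can be partitioned into pieces.

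Take a union $W$ of disjoint pieces with $h/(200D^2)\le|W|\le h/(100D^2)$, and let $H_1$ be given by Observation~\ref{obs:prune}. Let $W'$ be the union of the components of $H-V(H_1)$ that meet $W$, and partition $W'$ into pieces. Since $|W'|\le h/2$, at least $|W'|/D^2$ vertices of $H_1$ have a neighbour in $W'$. Call them \emph{ports}, and assign each to one adjacent piece. The pieces with fewer than $q$ ports have at most $|W'|/(2D^2)$ ports in total, and no piece has more than $2D^2p$. So we can select three groups of $N=\lfloor h/(2400D^6p)\rfloor$ pieces, and $q$ ports of each. These pieces represent $[3N]$. Let $Q_1,Q_2,Q_3$ be the selected ports of the three groups.

We choose $LN$ triples in turn. Each uses at most $3t+1$ vertices of $H_1$. Apply Observation~\ref{obs:prune} to $H_1$ and the vertices used so far. This gives a graph $H_2$ with expansion $1/(16D)$ that misses at most $Nq/2$ vertices of $H_1$. Thus $H_2$ contains at least half of each $Q_j$, which has density $\Omega(D^{-8})$ in it. By Cheeger's inequality, the walk on $H_2$ that takes each incident edge with probability $1/(2D)$ has spectral gap $\Omega(D^{-4})$. Run three independent $t$-step walks from one uniformly random vertex, and condition the $j$th to end in $Q_j$. The pieces of the three endpoints form the new triple, and the union of the walks is its branch set. This ensures (i) and (iii).

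Before conditioning, the probability that the walks end in three given sets differs from the product of their densities by at most $3e^{-\Omega(t/D^4)}$. So we can choose $t$ such that, for each fixed set of at most $3aN$ pieces and whatever the earlier choices, the new triple lies inside this set with probability at most $250a^3$.

Call a family of $b\ge1$ triples \emph{crowded} if it covers at most $3b/2$ elements. For $aN\le b\le2aN$, a crowded family of size $b$ exists with probability at most
\[
\binom{3N}{\lfloor3b/2\rfloor}\binom{LN}{b}(250a^3)^b\le\bigl((2e)^{3/2}\cdot250eL\sqrt a\,\bigr)^b\le4^{-b},
\]
provided that $a$ is small. Fix an outcome with no such family. Repeatedly discard a crowded family of at most $aN$ triples. The union of the discarded families is crowded, so fewer than $aN$ triples are discarded. The remaining triples satisfy (ii), because an even cover is crowded.
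\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemmas~\ref{lem:expander} and~\ref{lem:minor}. We may assume that $n$ exceeds any fixed power of $D/\gamma$, since otherwise the theorem is trivial. In particular $M\ge16q$ and $aN\ge2$.

For each triple $T$ choose independent random signs $b_T$ and $\sigma_{T,i}$ for $i\in T$. For $x,y\in\{\pm1\}^{3N}$ let
\[
\phi(x)_T=b_T\prod_{i\in T}x_i,\qquad\psi(y)_T=\prod_{i\in T}\sigma_{T,i}y_i,\qquad P_T(y)=\Bigl|\sum_{i\in T}\sigma_{T,i}y_i-1\Bigr|-\frac32 .
\]
By (ii), both $\phi$ and $\psi$ are $\lfloor aN\rfloor$-wise uniform. The function $P_T$ has mean $0$, and it equals $1/2$ whenever $\psi(y)_T=1$. Put $g(z,y)=\sum_T\frac{1+z_T}2P_T(y)$. For fixed $x,y$, Hoeffding's inequality gives $g(\phi(x),y)>M/16$ with probability at most $e^{-M/2048}<2^{-6N}$. Fix signs such that $g(\phi(x),y)\le M/16$ for all $x,y$. Then
\[
F_y(z)=\frac12\Bigl(\frac18-\frac{g(z,y)}M\Bigr)
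\]
satisfies $F_y(\phi(x))\in[0,1]$ and $\E_yF_y(\frac34\psi(y))=\frac12(\frac18-\frac3{16})=-\frac1{32}$.

We next realize $g$ on $G$. On the incidence graph, with variables $y_i$ and $u_T$, consider
\[
-\frac1q\sum_{T:\,\phi(x)_T=1}u_T\Bigl(\sum_{i\in T}\sigma_{T,i}y_i-1\Bigr).
\]
Place each term on a corresponding edge or vertex of the minor in $G$, and give weight $-1$ to the edges of a spanning tree of each branch set. Call the resulting objective $f_x$. Making a nonconstant branch set constant gains at least $2$ on its tree and, by (i), loses at most $2$ elsewhere. So $f_x$ has a minimizer that is constant on the branch sets.

Extend $y$ to $\hat y\in\{\pm1\}^V$, constant on the branch sets, by taking $u_T$ to be the sign of $\sum_i\sigma_{T,i}y_i-1$ and using $+1$ for ties and for all other vertices. This extension does not depend on $x$. For a constant $c_x$ we have $f_x(\hat y)=c_x-g(\phi(x),y)/q$ and $\min f_x\ge c_x-M/(16q)$. Hence $f_x\ge c_x-M/(8q)$ on any relaxation with error $1$. The slack of $\hat y$ in this inequality is $(2M/q)F_y(\phi(x))$. Theorem~\ref{thm:PP} now gives $\sxc_1(G)=\Omega(2^{\Omega(N)})$, as required.
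\end{proof}

\section{Covering the near-optimal solutions}

Fix an integer $\Delta\ge1$ and $0<\beta\le2^{-27}$, and put $A=\beta^{-14}$. In this section $n=|V|$ tends to infinity, and implicit constants may depend on $\beta$ and $\Delta$. Fill each of $\Delta n$ \emph{slots} with an independent uniformly random pair from $V\times V$. Let $\Gamma$ be the graph formed by these pairs, ignoring loops and repetitions. We identify each edge with the first slot that contains it.

A \emph{subcube} of $\{\pm1\}^V$ is obtained by fixing some variables; the others are \emph{free}. Given an objective and $w>0$, a subcube is \emph{$w$-sparse} if every free vertex $v$ satisfies
\[
\sum_{u\text{ free}}\min\{J_{uv}^2/w^2,1\}\le A .
\]

\begin{proposition}\label{prop:cover}
There is $c=c(\beta,\Delta)>0$ such that the following holds with probability $1-o(1)$. For every objective $f$ on $\Gamma$ and every $\eta\ge2^{-n^c}$, the set $\{x: f(x)\le\min f+\eta\}$ is covered by at most $e^{\sqrt\beta n}$ subcubes that are $(A\eta/n)$-sparse.
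\end{proposition}

Note that $A$ does not depend on $\Delta$. The idea of the proof is as follows. We sample $s$ near-optimal solutions and record only their total on each vertex and each edge. This record is short, yet it determines their average value. If the near-optimal solutions fluctuate on many edges, we improve the totals on some of these edges and preserve all the others. The edges are random and the record says little about them, so this succeeds and produces a solution better than the optimum.

Put
\[
\theta=\frac{\beta^4}{256},\qquad\kappa=\frac{\beta^6}{1024},\qquad\tau=\frac{\kappa\beta}{208\Delta},\qquad s=\Bigl\lfloor\frac{\log n}{100}\Bigr\rfloor,\qquad\Omega=\{\pm1\}^s .
\]
A \emph{tuple} $y\in\Omega^V$ consists of $s$ solutions $y^1,\dots,y^s\in\{\pm1\}^V$. Let $\pi_m$ be the product measure on $\Omega$ whose coordinates have mean $m$, and let $\KL$ denote relative entropy. We begin with an anti-concentration inequality, similar in spirit to that of Chakrabarti and Regev~\cite{CR}.

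\begin{lemma}\label{lem:pair}
Let $|m|,|m'|\le1-\beta$. Let $a,a'\in\Omega$ be independent, with relative entropies at most $2\theta s$ with respect to $\pi_m$ and $\pi_{m'}$. Then for $|t|\le1$,
\[
\log\E\, e^{t\langle a,a'\rangle}\ge t\,\E\langle a,a'\rangle+\beta^4t^2s/30 .
\]
\end{lemma}

\begin{proof}
Let $M_i=\E[a_i\mid a_1,\dots,a_{i-1}]$ and $v_i=\E(1-M_i^2)$. Define $M_i',v_i'$ in the same way for $a'$, but in the \emph{reverse} order of the coordinates. The chain rule and Pinsker's inequality give $\sum_i\E(M_i-m)^2\le4\theta s$. Hence $\sum_i|v_i-(1-m^2)|\le4s\sqrt\theta=\beta^2s/4$, and likewise for $a'$. Since $1-m^2$ and $1-m'^2$ are at least $\beta$, we get $\sum_iv_iv_i'\ge\beta^2s/2$.

Let $r=\beta^2t/2$. Take independent pairs $(\xi_i,\xi_i')$ with density $1+r(1-2\xi)(1-2\xi')$ on $[0,1]^2$. Generate a copy $b$ of $a$ in increasing order, with $b_i=1$ if and only if $\xi_i<(1+M_i)/2$. Generate a copy $b'$ of $a'$ from $\xi'$ in decreasing order. The only pair on which both $b_i$ and $b_i'$ depend is $(\xi_i,\xi_i')$, and $\E[b_i(1-2\xi_i)]=v_i/2$. Therefore $\Cov(b_i,b_i')=rv_iv_i'/4$. The relative entropy of $(b,b')$ with respect to $(a,a')$ is at most that of $(\xi,\xi')$ with respect to the uniform measure, which is at most $sr^2/9$. By the variational formula for relative entropy,
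\[
\log\E\, e^{t\langle a,a'\rangle}\ge t\,\E\langle b,b'\rangle-\frac{sr^2}9\ge t\,\E\langle a,a'\rangle+\beta^4t^2s\Bigl(\frac1{16}-\frac1{36}\Bigr).\qedhere
\]
\end{proof}

Let $U\subseteq V$ and $m\in[-1+\beta,1-\beta]^U$. A set $E\subseteq\Omega$ is \emph{rare} for $v\in U$ if $\pi_{m_v}(E)\le e^{-\theta s}$. A distribution $\nu$ on tuples is \emph{$\rho$-spread} on $U$, with respect to $m$, if
\[
\nu(y_v\in E_v\text{ for all }v\in I)\le e^{-\rho s|I|}
\]
for all $I\subseteq U$ and all rare sets $E_v$. To \emph{restore} $\rho$-spreadness, take a maximal $I\subseteq U$, possibly empty, for which some such event has probability at least $e^{-\rho s|I|}$. Condition on that event and remove $I$ from $U$. By maximality, the result is $\rho$-spread on $U\setminus I$.

\begin{observation}\label{obs:restore}
Start from a $2\rho$-spread distribution. Condition successively on events of conditional probabilities $p_1,\dots,p_j$, and restore $\rho$-spreadness after each. Then at most $\sum_i\log(1/p_i)/(\rho s)$ vertices are removed.
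\end{observation}

\begin{proof}
If $b$ vertices are removed, then the intersection of all the events has initial probability at least $e^{-\rho sb}\prod_ip_i$ and at most $e^{-2\rho sb}$.
\end{proof}

\begin{lemma}\label{lem:most}
Let $\nu$ be $\kappa$-spread on $U$. Then all but $n^{1.9}$ pairs $(u,v)\in U\times U$ satisfy
\begin{equation}\label{eq:gain}
\log\E_\nu\, e^{t\langle y_u,y_v\rangle}\ge t\,\E_\nu\langle y_u,y_v\rangle+\beta^4t^2s/30-1\qquad\text{for all }|t|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
There is $T\subseteq V$ with $|T|\le\sqrt n$ such that the mutual information $I(y_u;y_v\mid y_T)$ has average at most $s/\sqrt n$ over $V\times V$. Indeed, while this fails, adding some vertex to $T$ lowers $\frac1n\sum_uH(y_u\mid y_T)$ by more than $s/\sqrt n$.

For a value $z$ of $y_T$, let $\nu_{u,z}$ be the conditional law of $y_u$. Let $I_z$ be the set of $u\in U$ with $\KL(\nu_{u,z}\|\pi_{m_u})>2\theta s$. For $u\in I_z$, the set $E_u$ on which $\nu_{u,z}\ge e^{\theta s}\pi_{m_u}$ is rare. As $\pi_{m_u}\ge(\beta/2)^s$ everywhere, we have $\nu_{u,z}(E_u)\ge\theta'$, where $\theta'=\theta/\log(2/\beta)$. So, given $z$, with probability at least $\theta'/2$ at least $\theta'|I_z|/2$ of the events $y_u\in E_u$ occur. Spreadness gives
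\[
\nu(y_T=z)\,\theta'/2\le2^{|I_z|}e^{-\kappa s\theta'|I_z|/2}.
\]
Thus $|I_z|=O(\sqrt n)$ whenever $\nu(y_T=z)\ge e^{-s\sqrt n}$. The other values of $z$ have total probability at most $(2/e)^{s\sqrt n}$. Hence $\E|I_z|=O(\sqrt n)$.

By Markov's inequality, for all but $n^{1.9}$ pairs both $I(y_u;y_v\mid y_T)$ and the probability that $I_z$ meets $\{u,v\}$ are at most $n^{-1/3}$. For such a pair, the law of $(y_u,y_v)$ is within total variation distance $n^{-1/6}$ of the mixture $\E_z[\nu_{u,z}\otimes\nu_{v,z}]$. Since $e^s\le n^{1/100}$, passing to this mixture changes each side of~\eqref{eq:gain} by $o(1)$. Now use the concavity of the logarithm, and apply Lemma~\ref{lem:pair} when $u,v\notin I_z$ and Jensen's inequality otherwise.
\end{proof}

For a tuple $y$, let $\cov_{uv}(y)=\frac1s\langle y_u,y_v\rangle-\frac1{s^2}\sum_iy_u^i\sum_iy_v^i\in[-1,1]$. Put $c_1=\tau^2/10^5$ and $c=c_1\tau/(8\Delta)$. Call $y$ \emph{typical} if $|\cov_{uv}(y)|\le\tau$ for all but $n^{2-2c_1}$ pairs. Suppose that $\nu$ is supported on typical tuples and is $\kappa$-spread on $U$. A pair $(u,v)$ is \emph{exceptional} for $(\nu,U)$ if $|\E_\nu\cov_{uv}|>2\tau$, or if it lies in $U\times U$ and violates~\eqref{eq:gain}. There are at most $n^{2-2c_1}/\tau+n^{1.9}\le n^{2-c_1}$ exceptional pairs.

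We now describe the improvement procedure. It does not see the objective. Its input is a \emph{record}, which consists of
\begin{itemize}
\item a set $U'\subseteq V$ and a set $B$ of slots,
\item for each $e\in B$, an integer \emph{class} $0\le j_e\le2n^c$ and a multiple $t_e\in[-1,1]$ of $\tau$,
\item an integer $W_v\in[-s,s]$ for each vertex and an integer $W_e\in[-s,s]$ for each slot.
\end{itemize}
Order $B$ by decreasing class, breaking ties by slot number, and let $B_j=\{e\in B:j_e\le j\}$.

For each $0\le j\le 2n^c$, \emph{run $j$} first reads the slots outside $B_j$. It looks for a distribution that is $2\kappa$-spread on $U'$ with respect to some vector $m$, and is supported on typical tuples with
\begin{equation}\label{eq:record}
\sum_iy_v^i=W_v\ \text{ for all }v\in V,\qquad\langle y_u,y_v\rangle=W_e\ \text{ for all slots }e=(u,v)\notin B_j .
\end{equation}
If there is none, the run is void. Otherwise it selects one, together with $m$, by a fixed rule that depends only on the record and the slots read. It then reads the slots $e\in B_j$ in order. If the pair in $e$ is exceptional for the current distribution and the current vertex set, then $e$ is a \emph{miss} and nothing is done. Otherwise the run conditions on $\cov_e(y)=g_e$, where $g_e$ maximizes $\Pr[\cov_e(y)=g]\,e^{t_esg}$ over $g$, and then restores $\kappa$-spreadness.

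\begin{lemma}\label{lem:miss}
With probability $1-o(1)$, for every record at most $\tau n$ slots are a miss in some run.
\end{lemma}

\begin{proof}
Fix a record. Expose the slots outside $B$, and then those of $B$ in order. When $e\in B$ is exposed, the state of every run that is about to read $e$ is already determined. So $e$ is a miss in some run with conditional probability at most $(2n^c+1)n^{-c_1}\le n^{-c_1/2}$. There are more than $\tau n$ such slots with probability at most $2^{\Delta n}n^{-c_1\tau n/2}$. Since $\log s=o(\log n)$, there are at most $n^{2c\Delta n}=n^{c_1\tau n/4}$ records.
\end{proof}

From now on, assume that the conclusion of Lemma~\ref{lem:miss} holds. Fix an objective $f$ and $\eta\ge2^{-n^c}$, and put $w=A\eta/n$. Write $m(\mu)$ for the mean vector of a distribution $\mu$ on $\{\pm1\}^V$.

\begin{lemma}\label{lem:main}
Let $\mu$ be supported on $\{x:f(x)\le\min f+\eta\}$, let $m=m(\mu)$, and suppose that
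\begin{equation}\label{eq:stable}
\beta\,\|m(\mu')-m\|_2^2\le\KL(\mu'\|\mu)\qquad\text{for all }\mu'.
\end{equation}
Let $U=\{v:|m_v|\le1-\beta\}$. Then there is $F\subseteq U$ with $|U\setminus F|\le2\beta n$ such that the subcubes with free set $F$ are $w$-sparse.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $\mu$. Applying~\eqref{eq:stable} to $\mu'=(1+\langle b,x-m\rangle)\mu$ for small $b\in\R^V$ gives $\beta\Sigma^2\preceq\Sigma$. In particular,
\begin{equation}\label{eq:row}
\sum_u\Sigma_{uv}^2\le1/\beta\qquad\text{for all }v.
\end{equation}

Next, $\mu^{\otimes s}$ is $4\kappa$-spread on $U$. To see this, let $\nu$ be $\mu^{\otimes s}$ conditioned on rare events at the vertices of $I\subseteq U$, and let $p$ be their joint probability. The chain rule, \eqref{eq:stable} and Jensen's inequality give
\begin{align*}
\log\frac1p=\KL(\nu\|\mu^{\otimes s})&\ge\beta\sum_{v\in I}\sum_{i}\E_\nu\bigl(\E_\nu[y_v^i\mid y_v^1,\dots,y_v^{i-1}]-m_v\bigr)^2\\
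&\ge\beta^2\sum_{v\in I}\KL(\nu_v\|\pi_{m_v})\ge\beta^2\theta s|I|=4\kappa s|I| .
\end{align*}
Here $\nu_v$ is the law of $y_v$, and we used that a sign of mean $m'$ has relative entropy at most $(m'-m_v)^2/(1-m_v^2)$ with respect to a sign of mean $m_v$.

Under $\mu^{\otimes s}$, Hoeffding's inequality shows that $|\cov_{uv}(y)-\Sigma_{uv}|>\tau/2$ has probability at most $6e^{-\tau^2s/72}=o(n^{-2c_1})$. Call an edge with this property an \emph{outlier} of $y$. By~\eqref{eq:row} and Markov's inequality, with probability $1-o(1)$ the tuple is typical and has at most $\tau n$ outliers. Condition on this and on the most likely values $W_v,W_e$ of all the totals in~\eqref{eq:record}, over all vertices and slots. Then restore $2\kappa$-spreadness. By Observation~\ref{obs:restore}, we obtain a distribution $\nu^*$ that is $2\kappa$-spread on a set $U'$ with $|U\setminus U'|=O(n\log s/s)\le\beta n$. Fix a tuple $x$ in its support.

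For an edge $e$, let $j_e\ge0$ be the least integer with $|J_e|\le2^{j_e}w$, and let $a_e=-J_e/(2^{j_e}w)$. Then $j_e\le2n^c$, $|a_e|\le1$ and $\min\{J_e^2/w^2,1\}\le4a_e^2$. The \emph{load} of a set of edges at $v$ is the sum of $a_e^2$ over its edges at $v$. By~\eqref{eq:row}, the edges with $|\Sigma_e|>\kappa|a_e|/4$ have load at most $16/(\kappa^2\beta)$ everywhere. Among the other edges inside $U'$, choose a maximal set $B$ with load at most $2$ everywhere. Let $Z$ be the set of vertices where its load exceeds $1$. By maximality, each of these other edges lies in $B$ or meets $Z$. Since $4(2+16/(\kappa^2\beta))\le A$, we can take $F=U'\setminus Z$ unless $|Z|>\beta n$.

So suppose that $|Z|>\beta n$. Then $\sum_{e\in B}a_e^2>\beta n/2$. Let $t_e$ be $a_e$ rounded towards zero to a multiple of $\tau$. We have now specified a record, and $\nu^*$ shows that none of its runs is void. Call $e\in B$ \emph{bad} if it is a miss in some run or an outlier of $x$, and put
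\[
z_e=\kappa a_e^2/4-7\tau-3\cdot\one[e\text{ is bad}].
\]
Then $\sum_{e\in B}z_e\ge\kappa\beta n/8-7\tau\Delta n-6\tau n\ge\kappa\beta n/16$. Let $S_j=\sum_{e\in B_j}2^{j_e}z_e$. Since $\sum_{e\in B}z_e=\sum_{j\ge0}2^{-j-1}S_j$, there is $j\le2n^c$ with $S_j\ge\kappa\beta n/16$.

Consider run $j$. Let $e$ be a slot of $B_j$ that is not a miss in this run, and let $e^{-s\ell_e}$ be the probability of the event $\cov_e(y)=g_e$ when it is chosen. The vertex totals are fixed, so $s\cov_e(y)$ differs from $\langle y_u,y_v\rangle$ by a constant and takes at most $s+1$ values. By~\eqref{eq:gain}, or by Jensen's inequality if an end of $e$ has been removed,
\[
t_eg_e\ge\ell_e+\frac{\beta^4t_e^2}{30}\cdot\one[\text{no end of $e$ has been removed}]-3\tau .
\]
Let $P$ be an initial segment of $B_j$, and let $P'$ consist of its slots that are not misses in this run. By Observation~\ref{obs:restore}, at most $\sum_{e\in P'}\ell_e/\kappa$ vertices are removed during $P$, and $B$ has load at most $2$ at each. Therefore
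\[
\sum_{e\in P'}t_eg_e\ge\sum_{e\in P'}(\kappa t_e^2/2-3\tau).
\]
Let $y$ be in the support of the final distribution, and let $\gamma_e=a_e(\cov_e(y)-\cov_e(x))$. Always $\gamma_e\ge-2$. For $e\in P'$ we have $\gamma_e\ge t_eg_e-\tau-1$, and $\gamma_e\ge t_eg_e-2\tau-\kappa a_e^2/4$ if $e$ is not an outlier. As $t_e^2\ge a_e^2-2\tau$, it follows that $\sum_{e\in P}\gamma_e\ge\sum_{e\in P}z_e$ for every initial segment $P$. The numbers $2^{j_e}$ do not increase along $B_j$, so~\eqref{eq:record} and summation by parts give
\[
\frac1s\sum_if(x^i)-\frac1s\sum_if(y^i)=w\sum_{e\in B_j}2^{j_e}\gamma_e\ge wS_j\ge\frac{A\kappa\beta}{16}\,\eta>\eta .
\]
This is impossible, since $f(x^i)\le\min f+\eta$ and $f(y^i)\ge\min f$ for all $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Let $S$ be a nonempty subset of $\{x:f(x)\le\min f+\eta\}$. Let $\mu$ maximize $\Phi(\mu)=H(\mu)+\beta\|m(\mu)\|_2^2$ among the distributions on $S$, and put $m=m(\mu)$. Let $\mu^*(x)$ be proportional to $e^{2\beta\langle m,x\rangle}$ on $S$. Up to an additive constant,
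\[
\Phi(\mu')=\beta\|m(\mu')-m\|_2^2-\KL(\mu'\|\mu^*).
\]
Hence $\mu=\mu^*$, inequality~\eqref{eq:stable} holds, and $\mu(x)\le e^{4\beta n}/|S|$ for all $x$.

Take $U$ and $F$ from Lemma~\ref{lem:main}. With $\mu$-probability at least $1/2$, the solution $x$ differs from the sign vector of $m$ in at most $\beta n$ vertices outside $U$. These solutions form at least an $e^{-4\beta n}/2$ fraction of $S$. They lie in at most $(e/\beta)^{\beta n}2^{2\beta n}$ subcubes with free set $F$. Apply this repeatedly to the set of solutions not yet covered. After $O(ne^{4\beta n})$ rounds none is left, and we have used at most $e^{\sqrt\beta n}$ subcubes.
\end{proof}

\section{The upper bound}

In this section we prove Theorem~\ref{thm:upper}. Let $d$ be a large even integer, let $\Delta=800d^{2d}$, and let $n$ be a large multiple of $d^d$. Implicit constants are absolute, except where a subscript says otherwise. Divide $[0,1]^d$ into $d^d$ equal cubical cells. Label each vertex $v$ with the centre $z(v)$ of a cell, using every cell equally often. Let $G$ consist of the edges $uv$ of $\Gamma$ with $\|z(u)-z(v)\|_2\le2$.

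\begin{observation}\label{obs:tw}
With probability $1-o(1)$, we have $\tw(G)\ge n/2$.
\end{observation}

\begin{proof}
Fix two disjoint sets of at least $n/10$ vertices. Each has density at least $1/20$ in at least a $1/20$ fraction of the cells. The uniform measure on $[0,1]^d$ is a $(2\pi)^{-1/2}$-Lipschitz image of the standard Gaussian measure. So by Gaussian isoperimetry, two sets of volume $1/20$ are at distance at most $3/2$. Hence a given slot produces an edge of $G$ between our two sets with probability at least $1/(400d^{2d})$, and no slot does with probability at most $e^{-2n}$. With probability $1-o(1)$, each of the at most $4^n$ such pairs of sets is joined by an edge.

If $\tw(G)<n/2$, there is a set $X$ of at most $n/2$ vertices such that each component of $G-X$ has at most half the vertices of $G-X$~\cite{RS}. The components can be grouped into two sets of at least $n/6$ vertices, a contradiction.
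\end{proof}

Fix $G$ satisfying Observation~\ref{obs:tw} and Proposition~\ref{prop:cover} with $\beta=d^{-6}$. Thus $A=d^{84}$. Let $\delta=(\log d)^{3/2}/\sqrt d$.

\begin{lemma}\label{lem:slab}
For all nonnegative weights on the edges of $G$, there are a set $X$ of $O(\delta n)$ vertices and a partition of $V\setminus X$ into parts of size at most $n/d$, such that the edges between different parts carry at most a $d^{-260}$ fraction of the weight.
\end{lemma}

\begin{proof}
Take a standard Gaussian $g\in\R^d$ and a uniform $\xi\in[0,\sqrt d]$, and map $v$ to $\langle g,z(v)\rangle+\xi$. Put $v$ in $X$ if its image is within $24\sqrt{\log d}$ of a multiple of $\sqrt d$. Partition the other vertices according to the intervals between consecutive multiples. A vertex enters $X$ with probability $O(\sqrt{\log d/d})$. An edge joins different parts with probability at most $2d^{-288}$. Two vertices whose labels are at distance at least $\sqrt d/10$ fall in different intervals with probability $\Omega(1)$. By Hoeffding's inequality, all but an $e^{-\Omega(d)}$ fraction of the pairs are this far apart.

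Repeat this $O(\log d)$ times, taking the union of the sets $X$ and the common refinement of the partitions. The expected number of ordered pairs in a common part is then at most $n^2/(4d^2)$. Markov's inequality gives the three required properties simultaneously.
\end{proof}

For functions on $\{\pm1\}^V$, write $p\succeq q$ \emph{at level $\ell$} if $p-q$ is a sum of squares of polynomials of degree at most $\ell$. A \emph{pseudo-expectation} at level $\ell$ is a linear functional $\pE$ on the polynomials of degree at most $2\ell$ that is nonnegative on these squares and has $\pE1=1$. By duality, $p\succeq0$ if and only if $\pE p\ge0$ for all $\pE$. The vectors $(\pE x_v,\pE x_ux_v)$ form a semidefinite relaxation of $\COR(G)$ of size at most $(en/\ell)^\ell$.

We use three standard facts. Levels add under products. A nonnegative function of $\ell$ variables is a square at level $\ell$, so $\pE$ induces a distribution on any $\ell$ variables. Finally, let $N$ be a sum of at most $n$ indicators $\one[x_v\ne a_v]$. If a univariate polynomial $q$ is nonnegative on the interval $[0,n]$, then $q(N)\succeq0$ at level $O(\deg q)$, by the Markov--Luk\'acs theorem.

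\begin{lemma}\label{lem:sparse}
If $f'$ is the restriction of an objective on $G$ to a $w$-sparse subcube, then $f'\succeq\min f'-wn/(2A)$ at level $O(\delta n)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:slab} to the weights $\min\{J_e^2/w^2,1\}$ on the edges between free vertices. Add to $X$ one end of each edge of weight $1$ that joins different parts. There are at most $n/d$ of these. The remaining edges between parts satisfy $\sum J_e^2\le d^{-260}Aw^2n$.

Let $\pE$ be a pseudo-expectation. While $\sum_{u,v}\E\Cov(x_u,x_v\mid x_X)^2>dn$, adding a suitable vertex to $X$ lowers $\sum_u\E\Var(x_u\mid x_X)$ by more than $d$. So this stops after at most $n/d$ additions. Now sample $x_X$, and then sample the parts independently from their conditional distributions. This preserves the expectation of every term of $f'$, except for the edges between parts. By the Cauchy--Schwarz inequality,
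\[
\min f'-\pE f'\le\sqrt{d^{-260}Aw^2n}\,\sqrt{dn}\le wn/(2A).\qedhere
\]
\end{proof}

Let $R=n/d$ and $k=n/d^2$, which is even. For $Z\subseteq V$ and $a\in\{\pm1\}^Z$, let $N_a=\sum_{v\in Z}\one[x_v\ne a_v]$. The next lemma finds the positions where $x_Z$ differs from $a$, provided that there are at most $R$ of them.

\begin{lemma}\label{lem:search}
For every $a\in\{\pm1\}^Z$ there are functions $P_b\succeq0$, for $b\in\{\pm1\}^Z$, with
\[
\sum_bP_b=1\qquad\text{and}\qquad\sum_bP_bN_b\preceq2^{-n^{1/6}}\bigl(1+(N_a/R)^k\bigr),
\]
where all inequalities hold at level $O(n/\sqrt d)$.
\end{lemma}

\begin{proof}
For $1/2\le\rho\le n/2$ and $0<\varepsilon\le1/4$, the square of a rescaled Chebyshev polynomial is a polynomial $q$ of degree $O(\sqrt{n/\rho}\log(1/\varepsilon))$ with $q(0)=1$, $0\le q\le1$ on $[0,n]$, and $q\le\varepsilon$ on $[\rho,n]$. Let $p(N)=(1-q(N))/N$. Given a current string $b$, a \emph{$(\rho,\varepsilon)$-step} branches according to the identity
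\[
1=q(N_b)+\sum_{v\in Z}\one[x_v\ne b_v]\,p(N_b).
\]
In the first branch $b$ is unchanged. In branch $v$ we flip $b_v$, which lowers $N_b$ by $1$ wherever that term is nonzero. We start from $a$ and perform a sequence of steps. The \emph{weight} of a path is the product of its terms, and $P_b$ is the total weight of the paths that end in $b$.

Let $r=\lfloor n^{1/5}\rfloor$ and $\Psi_t(N)=((N+t)/R)^k$. In the first phase, for $t=0,\frac14,\dots,R-r-\frac14$, perform an $(R-t-\frac14,\frac14)$-step. For all real $N\in[0,n]$,
\[
q(N)\Psi_{t+1/4}(N)+(1-q(N))\Psi_{t+1/4}(N-1)\le\Psi_t(N)+1 .
\]
Indeed, if $N+t\le R-\frac14$, then the left side is at most $1$. Otherwise $q(N)\le\frac14$ and $h=k/(N+t)\le1$, so the left side is at most $(\frac14e^{h/4}+\frac34e^{-3h/4})\Psi_t(N)\le\Psi_t(N)$. Consequently, after the first phase,
\begin{equation}\label{eq:phase}
\sum_{\text{paths}}(\text{weight})\cdot\Psi_{R-r}(N_b)\preceq(N_a/R)^k+4R .
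\end{equation}
The degrees in this phase add up to $O(\sqrt{nR})=O(n/\sqrt d)$.

In the second phase, perform up to $2r$ steps with parameters $(\frac12,(2n)^{-r})$, stopping at the first step that does not flip. The degrees add up to $O(r^2\sqrt n\log n)=o(n)$. Since $N_b(N_b-1)\succeq0$, we have $N_b\preceq N_b^r$, and hence $q(N_b)N_b\preceq q(N_b)N_b^r\preceq2^{-r}$. So the paths that end with a step that does not flip contribute at most $2r2^{-r}$ to $\sum_bP_bN_b$.

Every other path makes $2r$ flips in this phase. If its count is $N$ before them and $N'=N-2r$ after, then the binomial expansion gives
\[
\Psi_{R-r}(N)=\Bigl(1+\frac{r+N'}R\Bigr)^k\succeq\frac kR\Bigl(1+\frac rR\Bigr)^{k-1}N'=e^{\Omega_d(r)}N' .
\]
By~\eqref{eq:phase}, these paths contribute at most $e^{-\Omega_d(r)}((N_a/R)^k+4R)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $0<c<1/6$ be smaller than the constant of Proposition~\ref{prop:cover}, and let $\zeta=2^{-n^c}$. We show that every objective $f$ on $G$ satisfies $f\succeq\min f-\zeta$ at level $O(\delta n)$.

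Apply Proposition~\ref{prop:cover} at the $O(n)$ scales $\eta=\zeta/4,\zeta/2,\zeta,\dots$, up to the first that exceeds $\max f-\min f$. We obtain a family $\mathcal C$ of at most $O(n)e^{n/d^3}\le e^k$ subcubes. Each $x$ lies in one whose scale is at most $\max\{\zeta/4,\,2(f(x)-\min f)\}$. For $C\in\mathcal C$, let $N_C$ count the fixed variables of $C$ on which $x$ disagrees with $C$.

A \emph{sample} $o$ is a sequence of $R$ vertices together with values for the vertices that occur in it. Let $S_o=n^{-R}\,\one[x\text{ agrees with }o]$, so that $\sum_oS_o=1$. Let $x^o$ minimize $f$ among the solutions that agree with $o$. Choose $C_o\in\mathcal C$ containing $x^o$, with scale $\eta_o$ bounded as above. The sum of $S_o$ over the samples consistent with $C$ equals $(1-N_C/n)^R$. Since $R^2=kn$, we have $(1-N/n)^R(N/R)^k\le e^{-k}$ on $[0,n]$. Therefore
\begin{equation}\label{eq:sample}
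\sum_oS_o(N_{C_o}/R)^k\preceq\sum_{C\in\mathcal C}(1-N_C/n)^R(N_C/R)^k\preceq1 .
\end{equation}

For each $o$, apply Lemma~\ref{lem:search} to the variables that are fixed by $C_o$ and do not occur in $o$, with $a$ given by $C_o$. Note that $S_oN_a=S_oN_{C_o}$. Let $P_{o,b}$ be the resulting functions, and let $f_{o,b}$ be $f$ with the values of $o$ and $b$ substituted. The corresponding subcube is $(A\eta_o/n)$-sparse, and $\min f_{o,b}\ge f(x^o)$. By Lemma~\ref{lem:sparse},
\[
f_{o,b}\succeq f(x^o)-\eta_o/2\ge\min f-\zeta/8 .
\]
Each variable occurs in at most $n$ terms of $f$, so comparing term by term gives $S_of\succeq S_o(f_{o,b}-2nN_b)$. By Lemma~\ref{lem:search} and~\eqref{eq:sample},
\[
f=\sum_{o,b}S_oP_{o,b}f\succeq\min f-\frac\zeta8-2n\sum_{o,b}S_oP_{o,b}N_b\succeq\min f-\frac\zeta8-4n2^{-n^{1/6}}\ge\min f-\zeta .
\]

All of this takes place at level $O(\delta n)$, so $\log\sxc_\zeta(G)=O(n(\log d)^{5/2}/\sqrt d)$. For an arbitrary large $\Delta$, take the largest even $d$ with $800d^{2d}\le\Delta$. Then $d=\Theta(\log\Delta/\log\log\Delta)$, which gives the stated bound.
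\end{proof}

\end{document}
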